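# CONSISTENCY FROM A SINGLE SAMPLE IN LATENT ALLOCATION MODELS WITH LARGE VOCABULARIES

Claude

*Autonomous unpublished manuscript*

In a latent allocation model with a fixed vocabulary, one sample cannot reveal the contexts that generated it, and the Latent Dirichlet Allocation (LDA) posterior eventually uses every available context. This article asks what happens when the vocabulary is not fixed. A necessary and sufficient condition is given for the hierarchical priors of Womack, Moreno and Casella to be consistent from a single sample. It can hold for a vocabulary that grows arbitrarily slowly, and when it fails no procedure is consistent. For an open vocabulary, the polynomial rate of the posterior probability of every set of contexts is found. The LDA posterior selects the set that maximizes prior weight minus a Kullback-Leibler divergence, gives a bounded number of observations to the other contexts, and follows an arcsine law at the transition between two nested sets. In the symmetric model with $V$ features and small prior weights, the collapse onto all contexts has a sharp threshold at a sample length exponential in $V$.

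*AMS subject classifications:* Primary 62F15, 62G20; secondary 60F17.

*Keywords and phrases:* Latent Dirichlet Allocation, Dirichlet process, consistency, phase transition, arcsine law.

## 1. Introduction.

Latent allocation models (Blei et al., 2003) describe a sample, such as a document, whose $n$ observations each come from one of $T$ contexts, such as topics. Only the feature, or word, of each observation is recorded. In the version of Doyle and Elkan (2009), each context has its own Dirichlet law, from which its feature distribution is drawn.

Womack, Moreno and Casella (n.d.), cited below as WMC, study the posterior distribution of the set of contexts used by one sample with $V$ possible features. Under the LDA and Ewens-Pitman (EP) priors, the probability that all $T$ contexts are used tends to one. Their Hierarchical Uniform Prior (HUP) and Nonuniform Hierarchical Prior (NUHP) avoid this collapse but are not consistent either, since the data supply only $V$ limiting frequencies. To obtain consistency, WMC pass to a growing collection of samples.

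These conclusions concern a sample in which every feature has occurred many times, whereas a document usually contains a small part of its vocabulary. Can one sample reveal its contexts when the vocabulary is large, and how long must the sample be before the LDA posterior collapses? Both questions are answered here, with the total Dirichlet mass of each context held fixed as the vocabulary grows.

The closest results concern ordinary mixtures. A prior on the number of components is consistent in identifiable families (Nobile, 1994). Miller and Harrison (2014) prove inconsistency for Pitman-Yor partitions, and Alamichel et al. (2024) extend this to other priors, including the Multinomial-Dirichlet. Like the argument of WMC, these proofs move observations into a new cluster. They bound the upper limit of each posterior probability below one, a conclusion that can fail here. Rousseau and Mengersen (2011) show that surplus components are emptied when the Dirichlet weights are below half the dimension of a component. Their theorem needs identifiable components, which a single sample of categorical observations does not provide. Recent contraction theory for overfitted LDA (Do et al., 2025) uses many samples.

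The information exploited below has a classical source. Korwar and Hollander (1973) recover a nonatomic Dirichlet process parameter from the distinct values in one sample. Petrone and Raftery (1997) show that the discreteness of the process can strongly affect the posterior of an unknown partition. To the author's knowledge, the consistency criterion and the posterior limit theorems below are new.

Section 2 specifies the model. Section 3 gives the consistency criterion. Section 4 treats all four priors for an open vocabulary, and Section 5 locates the onset of the collapse for a finite one. Three technical proofs are placed in the Supplemental Materials.

## 2. Likelihood and Prior Specifications.

### 2.1. Likelihood Specification.

Let $T\ge2$, and let $\alpha_1,\dots,\alpha_T$ be measures on a Polish space $\mathcal X$ of features, with fixed finite masses $c_j>0$. Given the allocation $z\in[T]^n$, the sample $w$ is generated by independent draws

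$$\beta_j\sim \mathrm{DP}(\alpha_j),\qquad w_i\mid z,\beta\sim\beta_{z_i}, \tag{1}$$

where DP is the Dirichlet process (Ferguson, 1973). For $\mathcal X=\{1,\dots,V\}$ this is the likelihood of WMC. Write $n_j=\#\{i:z_i=j\}$, $S(z)=\{j:n_j>0\}$ and $p=|S(z)|$. A set used as a subscript on a parameter denotes a sum, as in $\alpha_B=\sum_{j\in B}\alpha_j$. The rising factorial is $(u)_m$.

For nonempty $S\subset[T]$, let $P_S$ be the law of $w$ when the $z_i$ are independent draws from $\theta\sim\mathrm{Dirichlet}((a_j^*)_{j\in S})$. The fixed positive numbers $a_j^*$ are unknown and need not agree with any prior parameter. The data follow $P_J$, and stochastic limits refer to this law.

Let $Q_S$ be the special case $a_j^*=c_j$. The gamma construction of the Dirichlet process then gives $\sum_j\theta_j\beta_j\sim\mathrm{DP}(\alpha_S)$. Thus $Q_S$ is the law of a Pólya sequence with parameter $\alpha_S$ (Blackwell and MacQueen, 1973).

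### 2.2. The Four Priors.

The LDA prior draws the $z_i$ independently from $\theta\sim\mathrm{Dirichlet}(a_1,\dots,a_T)$. The EP prior is proportional to $(T-p)!\,\lambda^p\prod_{j\in S(z)}\Gamma(n_j)$. The HUP makes three uniform choices: first $p$, then a partition of the integer $n$ into $p$ parts, and then an allocation with these cluster sizes. The NUHP chooses $p$ uniformly, chooses a set $S$ of that size uniformly, and draws $z$ from the LDA prior on $S$ conditioned on $S(z)=S$.

The number of partitions of $n$ into $p$ parts is of order $n^{p-1}$, and $(u)_n\asymp n!\,n^{u-1}$. Hence, for $n\ge T$, each prior has the form

$$\pi_n(z)=C_n\,\rho_n(z)\,n^{-d(S)}\prod_{j\in S}\Gamma(n_j+a_j),\qquad S=S(z), \tag{2}$$

where $\rho_n$ lies between two positive constants and the other quantities are as follows.

| Prior | $a_j$ | $d(S)$ | $\rho_n(z)$ |
|---|---|---|---|
| LDA | $a_j$ | $0$ | $\rho(S)=\prod_{j\in S}\Gamma(a_j)^{-1}$ |
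| EP | $0$ | $0$ | $\rho(S)=(T-p)!\,\lambda^p$ |
| HUP | $1$ | $a_S$ | not needed |
| NUHP | $a_j$ | $a_S$ | not needed |

The posterior is denoted by $\Pi(\cdot\mid w)$. The constant $C$ may change from line to line.

## 3. Consistency of the Hierarchical Priors.

In this section $\mathcal X$ and the $\alpha_j$ may depend on $n$. Two sequences of laws of $(w_1,\dots,w_n)$ are said to *separate* if their total variation distance tends to one. Let $M_S$ be the law of $w$ under the HUP or the NUHP, given $S(z)=S$.

**Proposition 1** (Contiguity). *The sequences $M_S$, $P_S$ and $Q_S$ are mutually contiguous.*

*Proof.* Each arises by applying the kernel (1) to a law for $z$, so it suffices to compare these laws. Two fixed Dirichlet laws on the face $S$ are mutually absolutely continuous, so the laws they induce on $z$ are mutually contiguous. The NUHP conditions such a law on an event whose probability tends to one. By (2), the HUP and the NUHP with $a_j=1$ have a ratio bounded above and below. ∎

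**Definition 1** (Separation Index). For $S\ne J$, put $u_x=\alpha_S\{x\}$ and $v_x=\alpha_J\{x\}$, and let a superscript $\circ$ denote the nonatomic part of a measure. Define

$$\Delta_n(S)=\log n\int\Big(\sqrt{d\alpha_S^\circ}-\sqrt{d\alpha_J^\circ}\Big)^2+\sum_{x:\,u_x+v_x>0}\min\Big\{(\sqrt{u_x}-\sqrt{v_x})^2\log n,\ \log\frac{u_x+v_x}{2\sqrt{u_xv_x}}\Big\}.$$

**Proposition 2** (Separation of Pólya Samples). *$Q_S$ and $Q_J$ separate if and only if $\Delta_n(S)\to\infty$.*

The proof, in the Supplemental Materials, uses the Hellinger product method of Kakutani (1948).

**Theorem 1** (Consistency from a Single Sample). *For the HUP and for every NUHP, the following are equivalent.*

1. *$\Pi(S(z)=J\mid w)\to1$ in probability.*
2. *$P_S$ and $P_J$ separate for every nonempty $S\ne J$.*
3. *$\Delta_n(S)\to\infty$ for every nonempty $S\ne J$.*

*Proof.* The prior probability of each set is positive and free of $n$. So the first statement holds exactly when $dM_S/dM_J\to0$ in $P_J$-probability for all $S\neq J$. By Proposition 1, $P_J$ may be replaced by $M_J$. The integral $\int\min(1,dM_S/dM_J)\,dM_J$ is one minus the total variation distance, so this means that $M_S$ and $M_J$ separate. Mutual contiguity preserves separation, and Proposition 2 completes the proof. ∎

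The second statement is necessary for any estimator to be consistent under all the $P_S$. Thus the hierarchical priors are consistent whenever anything is, without knowledge of $a^*$.

*Remark.* For fixed positive parameters on a finite vocabulary, $\Delta_n$ is bounded, in agreement with WMC. Now let $\alpha_j\{k\}$ be the integral of a positive continuous function $f_j$ over the $k$th of $V_n$ equal cells of $[0,1]$, and suppose $f_S\ne f_J$. Every cell contributes $O(\min\{1,\log n/V_n\})$. For large $V_n$, a fixed fraction of the cells contribute this order. Hence

$$\Delta_n(S)\asymp\min(V_n,\log n),$$

and any rate of growth of the vocabulary suffices.

## 4. Posterior Behavior for an Open Vocabulary.

In this section the $\alpha_j$ are fixed and nonatomic. They are assumed to have densities $h_j=d\alpha_j/d\alpha_J$ that are bounded and bounded away from zero, so no feature discloses its context. For nonempty $B\subset[T]$ define

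$$D(B)=\int(h_B-1-\log h_B)\,d\alpha_J,\qquad G(B)=a_B-D(B). \tag{3}$$

Here $D(B)$ is the Kullback-Leibler divergence between Poisson processes with intensities $\alpha_J$ and $\alpha_B$. It vanishes only when $\alpha_B=\alpha_J$. A nonempty set that maximizes $G$ is called *optimal*. For convenience, let $G(\emptyset)$ be a constant smaller than all other values of $G$.

### 4.1. Levels of an Allocation.

Let $x_1,\dots,x_K$ be the distinct features in the sample, with counts $m_1,\dots,m_K$. Almost surely the $\beta_j$ share no atoms, so all occurrences of $x_k$ have one context $\sigma_k$. An allocation is therefore a vector $\sigma\in[T]^K$.

**Definition 2** (Levels). Put $\operatorname{lev}(0)=0$ and $\operatorname{lev}(m)=\lfloor\log m\rfloor+1$ for $m\ge1$. Let $L=\operatorname{lev}(n)$ and $i_k=\operatorname{lev}(m_k)$. The level vector of an allocation is $\ell=(\operatorname{lev}(n_j))_{j\le T}$. For any $\ell\in\{0,\dots,L\}^T$, put $B_i(\ell)=\{j:\ell_j\ge i\}$.

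By (2) and the Pólya urn formula, the posterior of $\sigma$ is proportional to $\rho_n\,n^{-d(S)}W(\sigma)$, where

$$W(\sigma)=e^{c_JL}\prod_{j=1}^T\phi_j(n_j)\prod_{k=1}^Kh_{\sigma_k}(x_k),\qquad \phi_j(N)=\frac{\Gamma(N+a_j)}{(c_j)_N}\asymp N^{a_j-c_j}\quad(N\ge1), \tag{4}$$

and $\phi_j(0)=1$. The factor $e^{c_JL}$ is only a normalization. Set $Y_i(\emptyset)=G(\emptyset)$ and

$$Y_i(B)=a_B-c_B+c_J+\sum_{k:\,i_k=i}\log h_B(x_k),\qquad \Phi(\ell)=\sum_{i=1}^LY_i(B_i(\ell)).$$

Also write $X_B(i)=\sum_{i'\le i}\{Y_{i'}(B)-G(B)\}$.

The next two lemmas describe the data. They hold under every law of the infinite sequence $w$ that is absolutely continuous with respect to $Q_J$, and in particular under $P_J$. Let $\mathcal P$ be a Poisson process of pairs $(m,x)\in\{1,2,\dots\}\times\mathcal X$ with intensity $m^{-1}\alpha_J(dx)$.

**Lemma 1.** *Given $\varepsilon>0$ and $M$, there is a $C$ with the following property. For all large $n$, the set $\{(m_k,x_k)\}$ can be coupled with $\mathcal P\cap\{m\le n\}$ so that, with probability at least $1-\varepsilon$, they differ in at most $C$ points, none of which has $m\le M$.*

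The proof is in the Supplemental Materials.

**Lemma 2.**

*(a) For each $\varepsilon>0$ there is $\Xi_n=O_P(1)$ such that $|X_B(i)|$ and $|X_B(L)-X_B(L-i)|$ are at most $\varepsilon i+\Xi_n$ for all $B$ and $0\le i\le L$.*

*(b) The linearly interpolated processes $L^{-1/2}X_B(Lt)$ converge jointly in law in $C[0,1]$ to Brownian motions $\mathbb X_B$. Here $\mathbb X_\emptyset=0$ and $\operatorname{Cov}(\mathbb X_B(1),\mathbb X_{B'}(1))=\int\log h_B\log h_{B'}\,d\alpha_J$.*

*(c) With probability tending to one, $K\le L^2$ and any $\lceil L^{1/3}\rceil$ consecutive levels in $[1,L]$ contain at least $T$ features.*

*Proof.* The sum of $1/m$ over level $i$ is $1+O(e^{-i})$. By Lemma 1, after changing $O_P(1)$ points, the features at levels $1,\dots,L$ form independent Poisson processes with intensity $\alpha_J$. The vectors $(Y_i(B))_B$ are then independent and identically distributed, with mean $(G(B))_B$ and the stated covariance. Part (a) is the strong law, applied to this sequence and to its reversal, which has the same law. Part (b) is Donsker's theorem. Part (c) follows from Poisson tail bounds and a union bound. ∎

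Part (b) is a marked form of the functional limit theorem of Hansen (1990).

**Proposition 3** (Weight of a Level Vector).

*(a) The allocations with level vector $\ell$ have total weight $\sum W(\sigma)\le Ce^{\Phi(\ell)}$.*

*(b) With probability tending to one, for every $S$ and every $\ell$ that vanishes off $S$ and has $\max_j\ell_j=L$, the allocations using exactly $S$ have total weight at least $\exp\{\Phi(\ell)-CL^{1/3}\}$.*

*(c) The allocations using exactly $B$ have total weight at least $\exp\{\Phi(L\mathbf 1_B)-O_P(1)\}$.*

*Proof.* Note that $\sum_j(a_j-c_j)\ell_j=\sum_i(a_{B_i(\ell)}-c_{B_i(\ell)})$.

(a) Since $m_k\le n_{\sigma_k}$, the context $\sigma_k$ lies in $B_{i_k}(\ell)$. Summing the last product in (4) over all such choices gives $\prod_kh_{B_{i_k}(\ell)}(x_k)$. Also $\phi_j(n_j)\asymp e^{(a_j-c_j)\ell_j}$. Some $n_j$ is at least $n/T$, so at most $1+\log T$ of the sets $B_i(\ell)$ are empty. These levels contain no features and affect only $C$.

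(b) Let $r=\lceil L^{1/3}\rceil$. By Lemma 2(c), each $j\in S$ can be given its own feature with level within $r$ of $\ell_j$. Let every other feature $k$ go to any context in $B_{i_k}(\ell)$. These allocations use exactly $S$ and satisfy $e^{\ell_j-r-1}\le n_j\le Ke^{\ell_j+r}$ for $j\in S$. So the product of the $\phi_j$ is within a factor $e^{Cr}$ of the value in (a). Fixing the contexts of at most $T$ features costs a constant factor.

(c) Give the $|B|$ most frequent features to distinct members of $B$, and assign the others freely within $B$. Since $\sum_j\theta_j\beta_j$ has infinitely many atoms, these $|B|$ counts are almost surely of order $n$. Thus $\log n_j=L+O_P(1)$ for $j\in B$, uniformly over these allocations, and the computation in (b) applies. ∎

### 4.2. Rates for the Four Priors.

**Theorem 2** (Posterior Exponents). *Let $I(S)=d(S)-\max_{B\subset S}G(B)$. For each of the four priors and each nonempty $S$,*

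$$\log\Pi(S(z)=S\mid w)=-\Big\{I(S)-\min_{S'\neq\emptyset}I(S')\Big\}\log n+O_P\big(\sqrt{\log n}\big).$$

*Proof.* The set $B_i(\ell)$ changes at most $T$ times as $i$ increases. By Lemma 2(b), $\Phi(\ell)=\sum_iG(B_i(\ell))+O_P(\sqrt L)$ uniformly in $\ell$. There are at most $(L+1)^T$ level vectors. Proposition 3(a) therefore bounds the log weight of $\{S(z)=S\}$ above by $L\max_{B\subset S}G(B)+O_P(\sqrt L)$. Proposition 3(b) with $\ell=L\mathbf 1_B$ gives the matching lower bound. Multiply by $\rho_nn^{-d(S)}$ and normalize. ∎

**Corollary 1.** *For the HUP and the NUHP,*

$$\Pi(S(z)\ne J\mid w)=n^{-\kappa+o_P(1)},\qquad\kappa=\min\Big\{\min_{j\notin J}a_j,\ \min_{B\ne J,\emptyset}D(B)\Big\}.$$

*Proof.* Here $I(S)=\min_{\emptyset\neq B\subset S}\{a_{S\setminus B}+D(B)\}\ge0=I(J)$. Minimize over $S\ne J$, treating $B=J$ and $B\ne J$ separately. ∎

### 4.3. Behavior of the LDA and EP Models.

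For the LDA prior, the optimal set is unique unless $a$ lies on one of finitely many hyperplanes. For the EP prior, the optimal sets are those with $\alpha_B=\alpha_J$, and no two of them are nested.

Given $B$ and a vector $N=(N_j)_{j\notin B}$ of nonnegative integers, define

$$\Psi(N)=\rho\big(B\cup\{j:N_j>0\}\big)\prod_{j\notin B}\phi_j(N_j)\cdot[s^N]\prod_{(m,x)\in\mathcal P}\Big(1+\sum_{j\notin B}\frac{h_j(x)}{h_B(x)}s_j^m\Big), \tag{5}$$

where $[s^N]$ extracts the coefficient of $\prod_js_j^{N_j}$.

**Theorem 3** (Phases of the LDA and EP Models). *Consider the LDA or EP prior, and suppose that no optimal set contains another.*

*(i) For every $\varepsilon>0$ there is an $M$ such that, for large $n$, with probability at least $1-\varepsilon$ the posterior gives mass at least $1-\varepsilon$ to the following event: for some optimal $B$,*

$$n_j\ge n/M\ \text{ for all } j\in B,\qquad n_j\le M\ \text{ for all }j\notin B.$$

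*(ii) If the optimal set $B$ is unique, then $\sum_N\Psi(N)<\infty$ almost surely, and the posterior distribution of $(n_j)_{j\notin B}$ converges in law to the random distribution proportional to $\Psi$. In particular, $\Pi(p=T\mid w)\to1$ in probability if and only if $B=[T]$.*

*(iii) If the optimal set $B$ is unique and $B\ne[T]$, then almost surely*

$$\liminf_n\Pi(S(z)=B\mid w)=0,\qquad\limsup_n\Pi(S(z)=B\mid w)=1 .$$

*Proof.* (i) Let $g_0>0$ be the gap between $\max G$ and the largest value of $G$ on a nonoptimal set. The chain $B_1(\ell)\supset\dots\supset B_L(\ell)$ contains at most one optimal set. If it contains one, call it $B$, and let $s<i\le t$ be the levels it occupies. Otherwise take any optimal $B$ and put $s=t=L$. In both cases $r=s+L-t$ counts the nonoptimal levels, and every coordinate of $\ell$ is within $r$ of the corresponding coordinate of $L\mathbf 1_B$.

The first $s$ levels split into at most $T+1$ runs on which $B_i(\ell)$ is constant, and so do the last $L-t$. Applying Lemma 2(a) at the ends of these runs gives

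$$\Phi(\ell)-\Phi(L\mathbf 1_B)\le-g_0r+8(T+1)(\varepsilon' r+\Xi_n).$$

Take $\varepsilon'=g_0/(16(T+1))$. Since $d=0$, Proposition 3(a) and (c) yield $\Pi(\ell\mid w)\le e^{O_P(1)}e^{-g_0r/2}$ uniformly in $\ell$. At most $(2r+2)^T$ vectors have a given value of $r$. Summing over large $r$ proves (i).

(ii) Fix $M$ and call a feature small if $m_k\le M$. By Lemma 1, the small features have total count $O_P(1)$. Let $n_j'$ be the part of $n_j$ that comes from the other features, and define

$$\mathcal E_M=\{n_j\le M\text{ for }j\notin B,\quad n_j'\ge n/(2M)\text{ for }j\in B\}.$$

With probability tending to one, $\mathcal E_M$ contains the event in (i).

The event $\mathcal E_M$ is the product of two conditions. The first restricts only the allocation of the small features. The second requires the other features to be allocated within $B$, with $n_j'\ge n/(2M)$. On $\mathcal E_M$, the ratios $\phi_j(n_j)/\phi_j(n_j')$ for $j\in B$ are uniformly $1+o_P(1)$, so (4) factorizes up to this error. Given $\mathcal E_M$, the posterior probability of $N$ is therefore proportional to $1+o_P(1)$ times (5), with the small features in place of $\mathcal P$. By Lemma 1, this conditional distribution converges in law to $\Psi$ normalized on $\{\max_jN_j\le M\}$.

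Let $\Sigma_M$ be the sum of $\Psi$ over that set. For $M'\ge M$, the ratio $\Sigma_M/\Sigma_{M'}$ is the limit in law of

$$\Pi\big(\max_{j\notin B}n_j\le M\mid\mathcal E_{M'},w\big)\ \ge\ \Pi(\mathcal E_M\mid w).$$

With $M$ as in (i), it follows that $P(\Sigma_M/\Sigma_{M'}\ge1-\varepsilon)\ge1-\varepsilon$ for all $M'$. Hence $\Sigma_\infty<\infty$ almost surely, and letting $M\to\infty$ removes the conditioning. The last assertion of (ii) follows from (i) and $\Psi(0)>0$.

(iii) By (i) and (ii), $\xi_n=\Pi(S(z)=B\mid w)$ converges in law to $\xi=\Psi(0)/\Sigma_\infty$. The number of points of $\mathcal P$ with $m=1$ is unbounded, and $\Sigma_1$ is at least a constant times this number. So $P(\xi<\varepsilon)>0$ for every $\varepsilon>0$.

Next delete from $\mathcal P$ all points with $m\le M$. This preserves $\Psi(0)$, removes the other terms of $\Sigma_M$, and increases no term. The new value of $\xi$ is at least $\Psi(0)/(\Psi(0)+\Sigma_\infty-\Sigma_M)$, which tends to one as $M\to\infty$. The reduced process has the law of $\mathcal P$ conditioned on an event of positive probability. So $P(\xi>1-\varepsilon)>0$.

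The proof of (ii) used only that the law of the data is absolutely continuous with respect to $Q_J$. Thus $\xi_n$ has the same limit law under $P_J$ conditioned on any event of positive probability. The events $\{\xi_n\ge\varepsilon\text{ for all }n\ge n_0\}$ and $\{\xi_n\le1-\varepsilon\text{ for all }n\ge n_0\}$ must therefore be null. ∎

*Remark.* WMC prove the collapse by "lifting" $N$ observations into an unused context $t$. For a fixed vocabulary, their Proposition 4 gives these lifts the relative weight $(a_t)_N/N!$, whose sum diverges. In (5) with $B=J$,

$$E\prod_{(m,x)\in\mathcal P}(1+h_t(x)s^m)=(1-s)^{-c_t},$$

so the *expected* relative weight under the LDA prior is again exactly $(a_t)_N/N!$. When $J$ is the only optimal set, the series of actual weights converges almost surely although the series of expectations diverges.

When $J$ is the only set with sum $\alpha_J$, the EP posterior places all but boundedly many observations in the true contexts. By (iii) it is still inconsistent unless $J=[T]$.

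The LDA posterior can lose the true contexts altogether. Take $J=\{1\}$, $a=(1,1,1)$ and $(\alpha_1,\alpha_2,\alpha_3)=(10\nu,6\nu,6\nu)$, where $\nu$ is a nonatomic probability measure. Then $G(\{2,3\})\approx1.82$, $G(\{1\})=1$, and all other values are smaller. So the LDA posterior gives the only true context a bounded number of observations, while the HUP is consistent.

For contexts with a common prior, put

$$q=|J|,\qquad\delta_r=1-q\log\frac r{r-1}\quad(2\le r\le T). \tag{6}$$

The $\delta_r$ increase with $r$, are less than one, and are positive exactly when $r>q$.

**Corollary 2.** *Consider the LDA prior with all $a_j=a$ and all $\alpha_j$ equal, of mass $c$. Suppose $a\ne c\delta_r$ for all $r$. In the sense of Theorem 3(i), the number of contexts with a positive fraction of the sample is $T$ if $a\ge c$. If $a<c$, it is*

$$\min\Big\{T,\ \Big\lfloor\big(1-e^{-(1-a/c)/q}\big)^{-1}\Big\rfloor\Big\}.$$

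*Proof.* Here $h_B=|B|/q$. Increasing $|B|$ from $r-1$ to $r$ changes $G$ by $a-c\delta_r$, which decreases in $r$. Solve $c\delta_r<a$ for $r$. ∎

Apart from rounding and the cap at $T$, the LDA posterior thus multiplies the true number of contexts by $c/(c-a)$.

### 4.4. The Critical Case.

Ties between nested optimal sets are broken by the fluctuations in Lemma 2(b). For $u\in[0,1]^T$, put $B^t(u)=\{j:u_j>t\}$ and define

$$\Lambda=\{u:B^t(u)\text{ is optimal for all }0\le t<1\},\qquad H(u)=\int_0^1d\mathbb X_{B^t(u)}(t).$$

The integral is a sum of at most $T+1$ Brownian increments, and it is continuous in $u$.

**Theorem 4** (Critical LDA Posterior). *Consider the LDA prior, and suppose that distinct optimal sets $B$ have distinct $\alpha_B$. Then $H$ almost surely has a unique maximizer $U$ on $\Lambda$, and the posterior distribution of*

$$\Big(\frac{\log(1+n_j)}{\log n}\Big)_{j\le T}$$

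*converges in law to the point mass at $U$. If the optimal sets are exactly $B\subsetneq B'$, then $U_j=1$ on $B$ and $U_j=0$ off $B'$. The remaining coordinates all equal one random variable with the arcsine density $1/(\pi\sqrt{u(1-u)})$.*

*Proof.* The function $g(u)=\int_0^1\{\max G-G(B^t(u))\}\,dt$ is continuous and nonnegative, with zero set $\Lambda$. So $\Lambda$ is compact. For $u\ne u'$ in $\Lambda$,

$$\operatorname{Var}\{H(u)-H(u')\}=\int_0^1\!\!\int\big(\log h_{B^t(u)}-\log h_{B^t(u')}\big)^2d\alpha_J\,dt>0.$$

A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). This defines $U$.

Let $H_n$ be $H$ with the interpolated processes of Lemma 2(b) in place of the $\mathbb X_B$. Then

$$\Phi(\ell)=L\max G-L\,g(\ell/L)+\sqrt L\,H_n(\ell/L).$$

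By Proposition 3(a) and (b), the posterior mass of the vectors satisfying

$$\Phi(\ell)\ge\max_{\ell':\,\ell'/L\in\Lambda}\Phi(\ell')-L^{2/5} \tag{7}$$

tends to one in probability. Use a Skorokhod representation in which $H_n\to H$ uniformly. The rounding $u_j\mapsto\lceil Lu_j\rceil/L$ maps $\Lambda$ into itself. Applying it to $U$ shows that (7) implies

$$H_n(\ell/L)-\sqrt L\,g(\ell/L)\ge H(U)-o(1).$$

Every limit point of such $\ell/L$ lies in $\Lambda$ and maximizes $H$, and so equals $U$.

With two nested optimal sets, $\Lambda=\{\mathbf 1_B+t\mathbf 1_{B'\setminus B}:0\le t\le1\}$. On this segment, $H=\mathbb X_B(1)+(\mathbb X_{B'}-\mathbb X_B)(t)$. Lévy's arcsine law for the time of the Brownian maximum finishes the proof. ∎

For example, let $T=2$, $J=\{1\}$, $\alpha_1\neq\alpha_2$ and $a_1=a_2=a$. The critical weight is

$$a_{\mathrm{crit}}=c_2-\int\log(1+h_2)\,d\alpha_1.$$

The absent context receives boundedly many observations below this value and a positive fraction of the sample above it. At the critical value, the posterior becomes certain that it has $n^{U_2+o(1)}$ observations, where $U_2$ varies from sample to sample according to the arcsine law.

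## 5. Onset of the Collapse for a Finite Vocabulary.

This section returns to the finite model of WMC, in its symmetric form. There are $V=V_n$ features, $\alpha_j\{k\}=\eta=c/V$ for all $j,k$, and the prior is LDA with all $a_j=a$. Assume that

$$\eta\log n\to\tau\in[0,\infty).$$

A fixed vocabulary corresponds formally to $\tau=\infty$. With $q$ and $\delta_r$ as in (6), define

$$\tau_r=\frac1q\log\max\Big(1,\frac{c\delta_r}a\Big),\qquad\psi_r(u)=\int_0^u\big(a-c\delta_re^{-q\tau(1-s)}\big)\,ds.$$

The count $m_k$ of a feature can now be split among the contexts as $m_k=\sum_jm_{jk}$. Write $\omega(u,m)=(u)_m/m!$. Counting the allocations with a given array $(m_{jk})$ shows that its posterior probability is proportional to $\rho(S)$ times the weight

$$\prod_j\phi(n_j)\prod_{j,k}\omega(\eta,m_{jk}), \tag{8}$$

where $\phi$ is the common value of the $\phi_j$ in (4). The convolution of $\omega(u,\cdot)$ and $\omega(v,\cdot)$ is $\omega(u+v,\cdot)$. For $0<u\le1$, $m\ge1$ and $M\ge0$, the product formula for $\omega$ gives

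$$\omega(u,m)=u\,m^{u-1}e^{O(u)},\qquad\sum_{l=0}^M\omega(u,l)=(M+1)^ue^{O(u)}. \tag{9}$$

Let $A_\ell(m)$ be the sum of $\prod_j\omega(\eta,l_j)$ over all splits $m=\sum_jl_j$ with $\operatorname{lev}(l_j)\le\ell_j$.

**Proposition 4** (Weight of a Single Feature). *Let $1\le m\le n$, $i=\operatorname{lev}(m)$ and $b=|B_i(\ell)|\ge1$. Uniformly in $m$ and $\ell$,*

$$\log A_\ell(m)=\log\frac{b\eta}m+\eta\sum_j\min(\ell_j,i)+O(\eta+\zeta),\qquad\zeta=\sum_{j:\,\ell_j<i}e^{\ell_j-i}.$$

*Proof.* The bounds $\omega(\eta,m)\le A_\ell(m)\le\omega(T\eta,m)$ and $\eta L=O(1)$ give $A_\ell(m)\asymp\eta/m$. This proves the claim when $\zeta>1/(2e)$.

Otherwise, the contexts outside $B_i(\ell)$ take a total $l\le e\zeta m\le m/2$. The contexts in $B_i(\ell)$ are unconstrained and contribute $\omega(b\eta,m-l)=(b\eta/m)e^{b\eta i+O(\eta+\zeta)}$. By (9), summing over each remaining $l_j$ contributes $e^{\eta\ell_j+O(\eta)}$. ∎

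Let $K(i)$ be the number of features with $1\le i_k\le i$, and let $K=K(L)$.

**Lemma 3.** *For every $\varepsilon>0$, uniformly in $0\le i\le L$,*

$$\Big|K(i)-cq\int_0^ie^{-q\eta(L-x)}dx\Big|\le\varepsilon i+O_P(1).$$

The proof is in the Supplemental Materials.

**Theorem 5** (Threshold for the Collapse).

*(i) If $\tau>0$ and $n_{(r)}$ is the $r$th largest of the $n_j$, for $2\le r\le T$, then the posterior of $\log(1+n_{(r)})/\log n$ concentrates in probability at $\max(0,1-\tau_r/\tau)$.*

*(ii) If $\tau>\tau_T$, then $\Pi(p=T\mid w)\to1$ in probability.*

*(iii) If $\tau<\tau_T$, then $\Pi(p=T\mid w)/\Pi(p<T\mid w)=O_P(1)$.*

*Proof.* For $\ell$ with ordered coordinates $L=\ell_{(1)}\ge\dots\ge\ell_{(T)}$, put

$$F(\ell)=(a-c)\sum_j\ell_j+\sum_{k:\,m_k\ge1}\log A_\ell(m_k).$$

One has $\log|B_i(\ell)|=\sum_{r\ge2}\mathbf 1\{i\le\ell_{(r)}\}\log\frac r{r-1}$ and $\eta K\le c$. Proposition 4 therefore gives

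$$F(\ell)=F_0+\sum_{r=2}^Tf_r(\ell_{(r)})+O\Big(1+\sum_{r=2}^TR(\ell_{(r)})\Big), \tag{10}$$

where $F_0$ does not depend on $\ell$ and

$$f_r(i)=(a-c)i+K(i)\log\frac r{r-1}+\eta\sum_{i'=0}^{i-1}\{K-K(i')\},\qquad R(i)=\sum_{k:\,i_k>i}e^{i-i_k}.$$

By Lemma 3, $\eta\{K-K(i')\}=c(1-e^{-q\tau(1-i'/L)})+o_P(1)$ uniformly in $i'$. The same lemma bounds the number of features at level $i$ by $2\varepsilon i+O_P(1)$. Hence, for every $\varepsilon>0$ and uniformly in $i$,

$$|f_r(i)-L\psi_r(i/L)|+R(i)\le\varepsilon i+O_P(1). \tag{11}$$

(i) The arrays with level vector $\ell$ have total weight at most $Ce^{F(\ell^+)}$, where $\ell^+$ is obtained by raising a largest coordinate to $L$. This coordinate moves by at most $1+\log T$.

For a lower bound, take $\ell$ with maximum $L$. By Lemma 3, with probability tending to one each context $j$ can be given all occurrences of its own observed feature, of level within $\varepsilon L$ of $\ell_j$. Split every other feature as in the definition of $A_\ell$. Then $|\log n_j-\ell_j|\le\varepsilon L+1+\log K$, with $K=O_P(L)$. Also $\omega(\eta,m)\asymp A_\ell(m)$ for the $T$ chosen features. So the total weight of all arrays is at least $\exp\{F(\ell)-C\varepsilon L\}$ with probability tending to one.

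By (10) and (11), the posterior of $(\ell_{(r)}/L)_{r\ge2}$ concentrates at the maximizers of $\sum_r\psi_r(u_r)$ over $1\ge u_2\ge\dots\ge u_T\ge0$. If $c\delta_r\le a$, then $\psi_r$ is strictly increasing on $[0,1]$. Otherwise it is strictly concave, with stationary point $1-\tau_r/\tau$. Its unique maximizer on $[0,1]$ is therefore $\max(0,1-\tau_r/\tau)$. These values are nonincreasing in $r$, which proves (i).

(ii) This is the case $r=T$ of (i).

(iii) By symmetry, at the cost of a factor $T$, it suffices to consider arrays with $1\le n_T\le n_j$ for all $j$. Fix the counts $l_k=m_{Tk}$, and let $i=\operatorname{lev}(n_T)$.

Divided by $\omega((T-1)\eta,m_k-l_k)$, the product $\prod_{j<T}\omega(\eta,m_{jk})$ is the law of a Pólya urn with $T-1$ colors after $m_k-l_k$ draws. Take these urns independent over $k$, and make $l_k$ further draws from the $k$th urn. The result is an array that uses exactly $[T-1]$. Each $n_j$ at most doubles, so $\prod_{j<T}\phi(n_j)$ changes by a bounded factor.

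Let $Z$ be the total weight of the arrays using exactly $[T-1]$. The coupling bounds the weight of the arrays with the given $(l_k)$ by

$$CZe^{(a-c)i}\prod_k\frac{\omega(\eta,l_k)\,\omega((T-1)\eta,m_k-l_k)}{\omega((T-1)\eta,m_k)}.$$

Summing over all $l_k\le m_k$ of level at most $i$ gives $CZ\exp\{F(L,\dots,L,i)-F(L,\dots,L,0)\}$. Since $R(L)=0$, (10) and (11) show that

$$\frac{\Pi(p=T\mid w)}{\Pi(p<T\mid w)}\le e^{O_P(1)}\sum_{i=1}^L\exp\{L\psi_T(i/L)+C\varepsilon i\}.$$

When $\tau<\tau_T$, the derivative of $\psi_T$ is at most $a-c\delta_Te^{-q\tau}<0$. For small $\varepsilon$ the sum is bounded. ∎

*Remark.* When $a<c\delta_T$, the collapse found by WMC begins, to first order in $\log n$, at

$$n=\Big(\frac{c\delta_T}{a}\Big)^{V/(cq)}.$$

For $T=2$, $q=1$, $a=1$, $V=1000$ and $\eta=0.01$, this expression is about $10^{49}$. The proof of (iii) also applies to the EP prior, with $a=0$. If $q<T$, its posterior odds for $p=T$ are bounded in probability for every finite $\tau$.

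## 6. Conclusion.

Both single-sample findings of WMC depend on the vocabulary being fixed. With a large vocabulary, their hierarchical priors recover the contexts from one sample whenever recovery is possible. For an open vocabulary, the LDA posterior instead maximizes $a_B-D(B)$, which can add absent contexts or discard true ones. In the symmetric finite model with small weights, the familiar collapse needs an exponentially long sample.

The results are stated under sampling laws in which the $\beta_j$ follow their Dirichlet distributions, and the masses $c_j$ are held fixed. The number of distinct features then grows at most logarithmically in $n$. Two cases remain open: masses that grow with $V$, and Pitman-Yor contexts, for which the number of distinct features grows as a power of $n$.

## Supplemental Materials.

### Proof of Proposition 2.

For a Pólya sequence with parameter $\alpha$ of mass $c$, observe the first $N$ terms. Here $N$ is independent of the sequence and is Poisson with mean $t$ times a $\mathrm{Gamma}(c,1)$ variable. Put $L_t=\log(1+t)$ and $r=t/(1+t)$.

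The feature counts are sufficient. By the gamma construction, they form a Cox process directed by $t$ times a gamma process with shape $\alpha$. So the counts at the atoms $x$ of $\alpha$ are independent negative binomial variables, with generating functions $(1+t(1-s))^{-\alpha\{x\}}$. The other pairs of count and feature form an independent Poisson process with intensity $(r^m/m)\,\alpha^\circ(dx)$. Since $\sum_mr^m/m=L_t$, the Hellinger affinity between the experiments for $\alpha_S$ and $\alpha_J$ is

$$\exp\Big\{-\frac{L_t}2\int\Big(\sqrt{d\alpha_S^\circ}-\sqrt{d\alpha_J^\circ}\Big)^2\Big\}\prod_x\mathcal A(u_x,v_x), \tag{12}$$

where $\mathcal A(u,v)$ is the affinity of the two negative binomial laws. Put $b=\log\frac{u+v}{2\sqrt{uv}}$ and $\chi=\min\{L_t(\sqrt u-\sqrt v)^2,b\}$. Three estimates are needed.

*(a) $-\log\mathcal A\le\chi+(u-v)^2$.* Affinity cannot decrease under a Markov kernel. The negative binomial variable is the sum of the points of a Poisson process with intensity $ur^m/m$, so $-\log\mathcal A\le L_t(\sqrt u-\sqrt v)^2/2$. It is also a Poisson mixture over a $\mathrm{Gamma}(u,1)$ variable, so for $uv>0$,

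$$\mathcal A\ge\frac{\Gamma((u+v)/2)}{\sqrt{\Gamma(u)\Gamma(v)}}\ge e^{-b-(u-v)^2}.$$

The last step uses $\Gamma(u)=\Gamma(1+u)/u$ and $(\log\Gamma)''\le\pi^2/6$ on $[1,\infty)$.

*(b) $1-\mathcal A\ge C^{-1}\min(\chi,1)$.* For each $y\in[0,L_t]$ there is an $s\in[0,1]$ such that $f(m)=1-s^m\in[0,1]$ has mean $E_uf=1-e^{-uy}$ for every $u$. Take $y=1/(u+v+1/L_t)$. The Cauchy-Schwarz inequality gives

$$e^{-2}(u-v)^2y^2\le(E_uf-E_vf)^2\le4(1-\mathcal A)(E_uf+E_vf)\le4(1-\mathcal A)(u+v)y.$$

Thus $1-\mathcal A\ge(\sqrt u-\sqrt v)^2y/(4e^2)$. The claim follows because $2y\ge\min\{L_t,1/(u+v)\}$ and $(\sqrt u-\sqrt v)^2/(u+v)=1-e^{-b}$.

*(c) $\mathcal A\to0$ if $\chi\to\infty$.* Say $u<v$. Then $u/v\to0$ and $vL_t\to\infty$. With $y=\min\{L_t,(uv)^{-1/2}\}$, one has $E_uf\to0$ and $E_vf\to1$.

Now take $t=\sqrt n$ or $t=n^2$, so that $L_t\asymp\log n$. Since $\sum_x(u_x-v_x)^2$ is bounded, (a) shows that (12) can tend to zero only if $\Delta_n(S)\to\infty$. Conversely, suppose $\Delta_n(S)\to\infty$. Then (12) tends to zero by (b) along subsequences on which $\sup_x\chi$ is bounded, and by (c) along those on which it diverges. So, for either choice of $t$, the randomized experiments separate exactly when $\Delta_n(S)\to\infty$.

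It remains to return to samples of size $n$. If these separate, so do the experiments with $t=n^2$, in which $N\ge n$ with probability tending to one. Conversely, suppose the experiments with $t=\sqrt n$ separate. The two laws of $N$ are mutually contiguous, because they are mixtures over two fixed, equivalent gamma laws. The separating tests therefore still work if $N$ is drawn from its law under $J$ in both experiments. Since $N\le n$ with probability tending to one, they give randomized separating tests based on $w_1,\dots,w_n$. ∎

### Proof of Lemma 1.

Write $c=c_J$. Under $Q_J$, the counts follow the Ewens sampling formula with parameter $c$, and the distinct features are independent draws from $\alpha_J/c$, independent of the counts (Korwar and Hollander, 1973; Antoniak, 1974).

The Feller coupling of Arratia et al. (1992) is the following statement. Let $\epsilon_i$ be independent Bernoulli variables with means $c/(c+i-1)$. Let $C_m(n)$ and $Z_m$ count the spacings of length $m$ between successive ones in $\epsilon_1\cdots\epsilon_n1$ and in $\epsilon_1\epsilon_2\cdots$, respectively. Then $(C_m(n))_m$ has the law of the numbers of features seen $m$ times, and the $Z_m$ are independent Poisson variables with means $c/m$.

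Only the last spacing of the finite string can fail to occur in the infinite one. Hence

$$E\sum_{m\le n}|C_m(n)-Z_m|\le2+\sum_{m\le n}\Big(\frac cm-\frac c{c+m-1}\Big)=O(1).$$

Each $Z_m$ is finite, and the last spacing tends to infinity in probability. So $C_m(n)=Z_m$ for all $m\le M$ with probability tending to one. Attaching features to the spacings proves the lemma under $Q_J$.

Next fix $r$. In the Pólya urn, the later observations that differ from all of $w_1,\dots,w_r$ form a Pólya sequence with parameter $\alpha_J$. This sequence is independent of $w_1,\dots,w_r$ and of the times at which its terms occur. If $n'$ of its terms occur by time $n$, then $n'/n$ has an almost surely positive limit. The counts of the at most $r$ initial features tend to infinity, and $\mathcal P$ has $O_P(1)$ points with $n'<m\le n$. Applying the Feller coupling to the new sequence therefore gives the required coupling with $\mathcal P$ independent of $w_1,\dots,w_r$.

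Reweighting by a bounded function of $w_1,\dots,w_r$ leaves the law of $\mathcal P$ unchanged. So the lemma holds for every law with such a density relative to $Q_J$. By martingale convergence and truncation, these laws are dense in total variation among all laws absolutely continuous with respect to $Q_J$. ∎

### Proof of Lemma 3.

By Proposition 1, it suffices to work under $Q_J$. Put $v=q\eta$, and let $\mu(i)=cq\int_0^ie^{-v(L-x)}dx$. The counts are Multinomial-Dirichlet, so

$$P(m_1=l)=\omega(v,l)\frac{\omega(cq-v,n-l)}{\omega(cq,n)},$$

and similarly for pairs. For $1\le l,l'\le n/3$, Stirling's formula gives

$$P(m_1=l)=\omega(v,l)\,n^{-v}\{1+O(\eta+l/n)\},$$

$$P(m_1=l,m_2=l')=\omega(v,l)\,\omega(v,l')\,n^{-2v}\{1+O(\eta+(l+l')/n)\}.$$

By (9), $V\omega(v,l)n^{-v}=cq\,l^{v-1}n^{-v}\{1+O(\eta)\}=O(1/l)$.

At most two features have counts above $n/3$, and they may be omitted from $K(i)$. Since $\eta L=O(1)$, summation gives $EK(i)=\mu(i)+O(1)$ and, for $i\ge1$,

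$$\operatorname{Var}K(i)\le EK(i)+C\sum_{1\le l,l'\le\min(e^i,n/3)}\frac{\eta+(l+l')/n}{ll'}=O(i).$$

By Chebyshev's inequality, the probability that $|K(r^2)-EK(r^2)|>\varepsilon r^2+M$ for some integer $r\le\sqrt L$ is at most $C\sum_{r\ge1}r^2/(\varepsilon r^2+M)^2$. This tends to zero as $M\to\infty$, uniformly in $n$. The same inequality handles $i=L$. Between consecutive squares $K$ is monotone and $\mu$ changes by $O(\sqrt i)$. Since $\varepsilon$ is arbitrary, the bound extends to all $i$. ∎

## References.

Alamichel, L., Bystrova, D., Arbel, J., and Kon Kam King, G. (2024). Bayesian mixture models (in)consistency for the number of clusters. *Scandinavian Journal of Statistics*, 51. arXiv:2210.14201.

Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *The Annals of Statistics*, 2:1152–1174.

Arratia, R., Barbour, A. D., and Tavaré, S. (1992). Poisson process approximations for the Ewens sampling formula. *The Annals of Applied Probability*, 2:519–535.

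Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *The Annals of Statistics*, 1:353–355.

Blei, D., Ng, A., and Jordan, M. (2003). Latent Dirichlet allocation. *Journal of Machine Learning Research*, 3:993–1022.

Do, D., Chakraborty, S., Terhorst, J., and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

Doyle, G. and Elkan, C. (2009). Accounting for burstiness in topic models. In *Proceedings of the 26th International Conference on Machine Learning*, pages 281–288.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *The Annals of Statistics*, 1:209–230.

Hansen, J. C. (1990). A functional central limit theorem for the Ewens sampling formula. *Journal of Applied Probability*, 27:28–43.

Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics*, 49:214–224.

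Kim, J. and Pollard, D. (1990). Cube root asymptotics. *The Annals of Statistics*, 18:191–219.

Korwar, R. M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. *The Annals of Probability*, 1:705–711.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman-Yor process mixtures for the number of components. *Journal of Machine Learning Research*, 15:3333–3370.

Nobile, A. (1994). *Bayesian Analysis of Finite Mixture Distributions*. PhD thesis, Carnegie Mellon University.

Petrone, S. and Raftery, A. E. (1997). A note on the Dirichlet process prior in Bayesian nonparametric inference with partial exchangeability. *Statistics & Probability Letters*, 36:69–83.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society, Series B*, 73:689–710.

Womack, A., Moreno, E., and Casella, G. (n.d.). Consistency in latent allocation models. Manuscript, University of Florida and Universidad de Granada.
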